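# Second-Best Complete Exchange Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitahara and Uno (2025) implement complete exchange, under which no division keeps its own worker, by confining each division to a choice set. Their Chain Serial Dictatorship (C-SD) and Two-Stage Serial Dictatorship (T-SD) are strategy-proof, respect improvement, and are efficient within these choice sets. We ask whether any of the trades that the choice sets exclude can be restored without harming a division or losing an incentive property.

With two leagues, or three leagues arranged in a ring, none can. No strategy-proof mechanism that respects improvement Pareto dominates C-SD or T-SD, even if it uses lotteries and ignores the complete exchange requirement. On these partitions the same holds for every mechanism that is efficient within the choice sets and gives the owner of a unanimously top-ranked worker the first pick in its league. In one league, that pick may follow those of a fixed list of senior divisions.

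The reward matters. With two leagues of at least two divisions each, fixed-priority serial dictatorship satisfies all the axioms of Kitahara and Uno, yet it has a strategy-proof Pareto improvement that respects improvement and at some profiles benefits half of the divisions. The general result fails with four or more leagues, and it fails if both of two leagues may have seniors.

**Keywords:** Market design, One-sided matching, Complete exchange, Respecting improvement, Strategy-proofness, Second-best efficiency, Job rotation

**JEL Classification:** C78, D47, D82

## 1 Introduction

Mandatory rotation programs require every division of an organization to give up its worker and receive another. Kitahara and Uno (2025) call this requirement complete exchange (CE) and identify two incentive conditions for it. Strategy-proofness (SP) protects the reporting of preferences. Respecting improvement (RI) protects investment: a division should not lose when its worker becomes more attractive to others.

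They meet both conditions through an *assignment partition*. In the leading case, the divisions form two leagues and each may receive only a worker of the other league. Their mechanisms C-SD and T-SD satisfy SP, RI, and efficiency under the assignment partition (EAP).

The partition can be costly. Suppose that every division prefers all workers of its own league to all workers of the other, and that first choices form a cycle within each league. Then every division receives a worker from the lower half of its list, although a complete exchange could give everyone its first choice. An organization that has adopted C-SD or T-SD will therefore want to add some transfers across the partition, and it will find them easiest to adopt if nobody loses. This suggests our question:

- *Can a partition mechanism be Pareto improved without giving up strategy-proofness or respecting improvement?*

The answer depends on the mechanism, as a small example shows. Let the leagues be $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$, and name each worker after its owner. Suppose that $a_1$ prefers $b_2$ to $b_1$, and that $b_1$ prefers $a_2$ to $a_1$.

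**Fixed priorities.** If $a_1$ and $b_1$ always pick first, then $a_2$ is left with $b_1$, and $b_2$ with $a_1$. In this event, let $a_2$ and $b_2$ swap whenever both agree. Neither can influence the event by its report, and an improvement of either one's worker does not undo it. The amended mechanism satisfies CE, SP and RI, and it dominates the original.

**Earned priorities.** Under T-SD, the same preferences let $a_2$ and $b_2$ pick first. Suppose again that they may agree to take $a_1$ and $b_1$, respectively. If $b_2$ would otherwise have picked $a_2$, the agreement also benefits division $b_1$, which now obtains $a_2$. But let worker $b_1$ improve so that $a_2$ ranks it first. Then $a_2$ picks it, the agreement lapses, and division $b_1$ loses $a_2$. So RI fails.

The example defeats one amendment. Our main theorem rules out all of them at once, including those with many traders, long trading cycles, or lotteries.

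**Our Contribution.** Call a division a *star* if every division permitted to pick its worker ranks that worker first.

First, we prove that with two leagues, or three in a ring, an EAP mechanism that gives stars the first pick has no Pareto improvement satisfying SP and RI (Theorem 4.1). One league may also have senior divisions that pick ahead of stars. The mechanism may otherwise be arbitrary. In particular, C-SD and T-SD are second-best optimal on these partitions, for every league size and priority order (Theorem 4.2).

Second, we separate these mechanisms from fixed-priority serial dictatorship, which SP, RI and EAP cannot do. With two leagues of at least two divisions each, fixed priorities admit an improvement that satisfies both incentive conditions and can benefit half of the divisions (Proposition 5.1).

Third, we show where the theorem stops. It fails when both of two leagues may have seniors, when there are four or more leagues, and for a three-group partition that does not consist of leagues. With two leagues of at least three divisions each, it also fails for C-SD and T-SD if either SP or RI is dropped.

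**Limitations and Scope.** The benchmark mechanism is deterministic, preferences are strict and unrestricted, and dominance is required at every profile. We do not compare mechanisms by expected welfare. We do not classify all assignment partitions. In particular, we leave open the three-group partition that Kitahara and Uno propose for an odd number of divisions.

**Related Literature.** Questions of this form are familiar from school choice. Abdulkadiroğlu, Pathak, and Roth (2009) show that deferred acceptance has no strategy-proof Pareto improvement when students have outside options. Erdil (2014), Alva and Manjunath (2019), and Zhang (2020) give general results of this kind, and Anno and Kurino (2016) study second-best optimality when several markets are run separately. Kesten and Kurino (2019) obtain the conclusion for deferred acceptance without exogenous outside options.

From this literature we borrow the method of simplifying the report of an agent who gains while preserving the gain. Its theorems do not apply here. Our model has no outside option, and C-SD and T-SD do have strategy-proof improvements. It is RI that excludes them, through a counting argument that compares the traders in a league with the workers that the league gives up.

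Respecting improvement originates with Balinski and Sönmez (1999). Biró, Klijn, Klimentova, and Viana (2024) establish it for the strong core of a housing market, and Ehlers (2025) derives it from individual rationality, strategy-proofness and non-bossiness. Kumar, Manocha, and Ortega (2020) and Demoor et al. (2026) study the merger of separate housing markets, in which each group trades its own endowments. In our setting each group trades the endowments of another.

The closest work is Kitahara and Uno (2025). They show that SP, RI and efficiency among all complete exchanges are incompatible for three and four divisions, and they point to the gap between that efficiency notion and EAP as a subject for research. They do not consider dominance between mechanisms.

## 2 Assignment Problems

There is a set $N$ of $n$ divisions. Division $i$ initially owns worker $i$, and it has a strict preference $\succ_i$ over all workers, which we also call its *list*. An *assignment* is a bijection $\mu:N\to N$, and it is a *complete exchange* if $\mu_i\ne i$ for every $i$. A *mechanism* $f$ selects an assignment at each profile $\succ$. A *random mechanism* $g$ selects a lottery over assignments. Mechanisms are special cases of random mechanisms.

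### 2.1 Incentive Properties and Dominance

Lotteries are compared by first-order stochastic dominance.

**Definition 2.1 (SP).** A random mechanism $g$ is *strategy-proof* if, for all $i$, $\succ$, $\succ'_i$ and every worker $x$,
$$\Pr[g_i(\succ)\succeq_i x]\ \ge\ \Pr[g_i(\succ'_i,\succ_{-i})\succeq_i x].$$

**Definition 2.2 (RI).** A profile $\succ'$ is an *improvement for $i$* over $\succ$ if it arises from $\succ$ by moving worker $i$ weakly upward in the lists of other divisions, with no other change. A random mechanism $g$ *respects improvement* if, for all such profiles and every worker $x$,
$$\Pr[g_i(\succ')\succeq_i x]\ \ge\ \Pr[g_i(\succ)\succeq_i x].$$

**Definition 2.3 (Dominance).** A random mechanism $g$ *weakly dominates* a mechanism $f$ if $g_i(\succ)\succeq_i f_i(\succ)$ with probability one, for all $i$ and $\succ$. It *dominates* $f$ if also $g\neq f$. The mechanism $f$ is *unimprovable* if no random mechanism satisfying SP and RI dominates it.

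The dominating mechanism need not satisfy CE or observe any partition.

### 2.2 Assignment Partitions and Leagues

An *assignment partition* $(N_k,X_k)_{k=1}^K$ consists of a partition $(N_k)$ of the divisions and a partition $(X_k)$ of the workers, with $N_k\cap X_k=\emptyset$ and $|N_k|=|X_k|=n_k$. For $i\in N_k$, we call $X(i)=X_k$ its *choice set* and all other workers its *outside workers*.

An assignment is *feasible* if every division receives a worker from its choice set. A mechanism satisfies *EAP* if it always selects a feasible assignment that no feasible assignment Pareto dominates.

**Definition 2.4 (League Partition).** An assignment partition is a *league partition* if every $X_k$ equals some $N_l$. The groups are then called *leagues*, and we say that $N_k$ *picks from* $N_l$.

Every assignment partition with two groups is a league partition. A league partition with three groups is a ring, in which $A$ picks from $B$, $B$ from $C$, and $C$ from $A$. In both cases all leagues have the same size, denoted by $m$.

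## 3 Mechanisms That Reward Stars

Fix an assignment partition and a priority order over divisions. In each of the following mechanisms, a division picks by taking its favorite remaining worker in its choice set.

- **Fixed-priority serial dictatorship.** Divisions pick in priority order.
- **C-SD.** The highest-priority division picks first. After each pick, the owner of the picked worker moves next, unless it has already picked. In that case the highest-priority remaining division moves.
- **T-SD.** A trial round of fixed-priority serial dictatorship is run. Divisions then make their real picks in the order in which their workers were taken in the trial round.

Kitahara and Uno (2025, Theorems 4.1 and 4.2) prove that C-SD and T-SD satisfy SP, RI and EAP for every assignment partition and priority order. Fixed-priority serial dictatorship also satisfies them. It respects improvement trivially, because a division's assignment never depends on how its worker is ranked. The next definition captures what C-SD and T-SD add.

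**Definition 3.1 (Stars and Seniors).** Fix a league partition. Division $i$ is a *star* at $\succ$ if every division in the league that picks from $i$'s league ranks worker $i$ first among all workers.

A mechanism *rewards stars* if each league $N_k$ has a fixed, possibly empty, ordered list of *seniors* such that, at every profile:

1. the seniors receive workers of $X_k$ by serial dictatorship in that order;
2. a star of $N_k$ that is not a senior receives its favorite among the workers of $X_k$ that the seniors leave.

In a league without seniors, the definition restricts only what a star receives.

## 4 Second-Best Optimality

Our main results are the following.

**Theorem 4.1.** *Fix a league partition with two or three leagues. Let $f$ satisfy EAP and reward stars, with seniors in at most one league. Then $f$ is unimprovable.*

**Theorem 4.2.** *For every league partition with two or three leagues and every priority order, C-SD and T-SD are unimprovable.*

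Theorem 4.1 does not assume that $f$ itself satisfies SP or RI.

We argue by contradiction. Among the profiles at which a dominating mechanism crosses the partition, we select those where the fewest crossings are acceptable. We then make a trading division a star and let it vary its second choice. Counting the divisions that absorb these choices shows that many workers can be improved without stopping the trade, which will contradict minimality.

### 4.1 Minimal Profiles

Throughout Sections 4.1–4.3, fix a league partition and a mechanism $f$ that satisfies EAP and rewards stars. Suppose that $g$ satisfies SP and RI and dominates $f$.

Order each league with its seniors first, in their given order, and the other divisions afterward in any fixed order. The words "first member" and "last" refer to this order. Let $S(i)$ be the set of seniors in $i$'s league that precede $i$. Definition 3.1 gives:

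**(★)** If $i\in N_k$ is a star, then $f$ gives it its favorite worker in the set $M\subseteq X_k$ left by $S(i)$. This set has $n_k-|S(i)|$ elements and depends only on the lists of $S(i)$. Each member of $S(i)$ prefers its own assignment under $f$ to every worker in $M$.

Say that $i$ *can receive* $x$ at $\succ$ if $\Pr[g_i(\succ)=x]>0$. We use SP and RI only through two immediate consequences.

**(S)** If $i$ can receive $x$, it can still receive $x$ after switching to any list that ranks $x$ first.

**(R)** If $i$ ranks $x$ first and can receive it, it can still receive $x$ after any improvement for $i$.

Say that $i$ *trades* at $\succ$ if it can receive an outside worker. Let $Z$ be the set of profiles at which some division trades.

**Lemma 4.1.** *The set $Z$ consists exactly of the profiles at which $g$ differs from $f$, so it is nonempty. If a division outside $N_l$ can receive a worker of $X_l$ at $\succ$, then some division of $N_l$ trades at $\succ$. Hence at each profile in $Z$, divisions of at least two leagues trade.*

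*Proof.* An assignment in the support of $g(\succ)$ that differs from $f(\succ)$ Pareto dominates it, and is therefore infeasible by EAP. Conversely, an infeasible assignment differs from $f(\succ)$. If an assignment gives a worker of $X_l$ to a division outside $N_l$, then $|N_l|=|X_l|$ forces it to give an outside worker to some division of $N_l$. ∎

A pair $(i,x)$ is *open* at $\succ$ if $x$ is an outside worker for $i$ and $i$ ranks $x$ above some worker of $X(i)$. Choose a profile in $Z$ with the fewest open pairs, and let $O$ be its set of open pairs. Let $Z_0$ consist of the profiles in $Z$ whose set of open pairs is $O$. By minimality,
$$\text{every profile in } Z \text{ whose open pairs all lie in } O \text{ belongs to } Z_0. \tag{1}$$
A division is *open* if it is the first coordinate of a pair in $O$, and *closed* otherwise.

We use two operations on lists.

- Division $i$ *puts $x$ first* by listing $x$, then the rest of $X(i)$ in some order, and then the remaining outside workers. Its new list has no open pair if $x\in X(i)$, and only the pair $(i,x)$ otherwise.
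- A worker is moved upward in the list of a division whose choice set contains it. This creates no open pair.

**Lemma 4.2.** *If $i$ can receive an outside worker $x$ at a profile in $Z_0$, then $(i,x)$ is the only pair of $i$ in $O$.*

*Proof.* By dominance, $i$ prefers $x$ to its assignment under $f$, so $(i,x)\in O$. Let $i$ put $x$ first. By (S) the new profile is in $Z$, and by (1) it is in $Z_0$. There $(i,x)$ is the only open pair of $i$. ∎

Thus a division $i$ that trades somewhere in $Z_0$ is open, and it can receive only one outside worker throughout $Z_0$. We call this worker its *target* $\tau(i)$.

### 4.2 The Counting Lemma

Let $i\in N_k$ trade at $\succ\in Z_0$. An *$i$-variant* of $\succ$ is a profile **in $Z_0$** that is obtained from $\succ$ as follows:

- worker $i$ is moved to the top of the list of every division that picks from $N_k$;
- the lists of $i$ and of the closed divisions of $N_k$ are changed arbitrarily;
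- all other lists are left as they are.

Division $i$ is a star at every $i$-variant.

**Lemma 4.3.** *Let $i\in N_k$ trade at $\succ\in Z_0$. Let $W\subseteq X_k$ contain every worker of $X_k$ that a division outside $N_k$ can receive at some $i$-variant of $\succ$. Then:*

*(a) Division $i$ trades at some $i$-variant.*

*(b) There is a set $T$ of at least $n_k-|S(i)|-|W|$ closed divisions in $N_k\setminus S(i)$ with the following property. For each $j\in T$, there is an $i$-variant at which $j$ ranks first, and can receive, the worker that $f$ gives to $i$.*

*(c) If $Q\subseteq N_k$ is a set of open divisions with first member $i$, then $|Q|\le|W|$. If equality holds, then $N_k=S(i)\cup Q\cup T$.*

*Proof.* (a) Let $i$ put $\tau(i)$ first, and then move worker $i$ to the top of the lists of the divisions that pick from $N_k$. By (S) and (R), $i$ can still receive $\tau(i)$. By (1), the resulting profile is an $i$-variant.

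(b) Call a division of $N_k$ *standard* if its first choice is followed immediately by all the other workers of $W$, in any order. Among the $i$-variants at which $i$ trades, choose $\succ^\circ$ with the largest number of standard closed divisions in $N_k$. Let $M$ be the set in (★) at $\succ^\circ$.

Fix $x\in M\setminus W$. Obtain $\succ^x$ from $\succ^\circ$ by letting $i$ put $\tau(i)$ first, with $x$ second. By (S) and (1), $\succ^x$ is an $i$-variant at which $i$ trades. By (★), $f_i(\succ^x)=x$.

Write $\nu=f(\succ^x)$, and take an assignment $\mu$ in the support of $g(\succ^x)$ with $\mu_i=\tau(i)$. Let $j$ be the division with $\mu_j=x$. Then $j\ne i$, and $j\in N_k$ because $x\notin W$. Since $\nu_j\neq x$, dominance gives $x\succ^x_j\nu_j$. By (★), this implies $j\notin S(i)$.

**Step 1: $j$ is closed and standard.** Starting from $\succ^x$, let $j$ put $x$ first, followed immediately by $W$. By (S), $j$ can still receive $x$. By (★), $f$ still gives $x$ to $i$. In an assignment that gives $x$ to $j$, division $i$ must therefore receive something better than $x$, which can only be $\tau(i)$.

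The new profile is thus in $Z$. Its open pairs lie in $O$, and none is a pair of $j$. By (1), it is in $Z_0$ and $j$ is closed. It is therefore an $i$-variant at which $i$ trades and $j$ is standard. By the choice of $\succ^\circ$, division $j$ was already standard at $\succ^\circ$.

**Step 2: $x$ is the first choice of $j$ at $\succ^\circ$.** Suppose otherwise. Since $j$ is standard and $x\notin W$, division $j$ ranks every worker of $W$ above $x$, and hence above $\nu_j$. In particular, $\nu_j\notin W$.

Set $j_0=j$, and let $j_{s+1}$ be the division that receives $\nu_{j_s}$ under $\mu$. This sequence runs through a cycle. The cycle contains $i$, because $\mu_j=\nu_i$. It therefore also contains the division that holds $\tau(i)$ under $\nu$, which lies outside $N_k$.

Let $r$ be the first index with $j_{r+1}\notin N_k$. Then $j_0,\dots,j_r$ are distinct members of $N_k$, and $\nu_{j_r}\in W$ by the definition of $W$. In particular, $r\ge1$.

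Modify $\nu$ by giving $\nu_{j_{s-1}}$ to $j_s$ for $1\le s\le r$, and giving $\nu_{j_r}$ to $j$. This assignment is feasible. Each of $j_1,\dots,j_r$ receives its worker under $\mu$ and is strictly better off. Division $j$ receives a worker of $W$ and is also strictly better off. This contradicts EAP at $\succ^x$.

By Step 2, different workers $x\in M\setminus W$ yield different divisions $j$. Let $T$ be the set of these divisions. The profiles $\succ^x$ are the required $i$-variants.

(c) The sets $S(i)$, $Q$ and $T$ are pairwise disjoint subsets of $N_k$. Therefore
$$n_k\ \ge\ |S(i)|+|Q|+|T|\ \ge\ n_k+|Q|-|W|,$$
which gives both claims. ∎

### 4.3 Improving a Whole League

The next result fixes one open division and improves, in its list, as many workers as possible.

**Proposition 4.1.** *Let $d$ be the last open division of its league. There is a nonempty set $Z(d)\subseteq Z_0$ with the following properties, where a league is called involved if one of its divisions trades at some profile in $Z(d)$.*

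*(a) The last open division of every involved league trades at some profile in $Z(d)$.*

*(b) If the league from which $d$ picks has no seniors, then it is not involved.*

*Proof.* Let $\Lambda(\succ)$ be the set of workers in $X(d)$ that $d$ ranks below some outside worker. Since $d$ is open, this set is nonempty throughout $Z_0$. Choose a profile in $Z_0$ that minimizes its size, call the resulting set $\Lambda$, and define
$$Z(d)=\{\succ\in Z_0:\Lambda(\succ)=\Lambda\}.$$

Suppose that $i\ne d$ trades at a profile in $Z(d)$. At an $i$-variant of that profile, the list of $d$ has changed at most by the promotion of worker $i$, so $\Lambda(\cdot)=\Lambda\setminus\{i\}$ there. Such a variant exists by Lemma 4.3(a). Minimality of $\Lambda$ now gives
$$i\notin\Lambda,\qquad\text{and all these $i$-variants lie in } Z(d). \tag{2}$$

Let $Q_k$ be the set of divisions of $N_k$ that trade somewhere in $Z(d)$. Let $W_k$ be the set of targets of members of $\bigcup_l Q_l$ that lie in $X_k$. We claim that $|Q_k|\le|W_k|$ for every $k$.

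- If $Q_k=\emptyset$, there is nothing to prove.
- If $Q_k=\{d\}$, consider an assignment in which $d$ receives its target. Some worker of $X_k$ then goes to a division outside $N_k$, so $W_k\neq\emptyset$.
- Otherwise the first member $i_k$ of $Q_k$ differs from $d$, because $d$ is the last open division of its league. By (2), Lemma 4.3(c) applies to $i_k$ with $W=W_k$.

Each trader has a single target, so $\sum_k|W_k|\le\sum_k|Q_k|$. Hence $|Q_k|=|W_k|$ for every $k$. In the third case, Lemma 4.3(c) then gives
$$N_k=S(i_k)\cup Q_k\cup T_k, \tag{3}$$
where $T_k$ is the set supplied by Lemma 4.3(b).

(a) If $Q_k=\{d\}$, the claim is immediate. Otherwise (3) holds. The last open division of $N_k$ does not precede $i_k$ and is not closed, so it belongs to $Q_k$.

(b) Suppose that $X(d)=N_k$ is involved and has no seniors. Since $d\notin N_k$, equation (3) holds and reads $N_k=Q_k\cup T_k$. By (2), $\Lambda$ contains no member of $Q_k$.

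Let $j\in T_k$. Take an $i_k$-variant at which $j$ ranks first, and can receive, the worker $x$ that $f$ gives to $i_k$. Worker $i_k$ is first in the list of $d$. Move worker $j$ up to second place in that list.

By (R), $j$ can still receive $x$. Division $i_k$ is still a star, so $f$ still gives $x$ to $i_k$. The new profile is therefore in $Z$, and by (1) it is in $Z_0$. At this profile $\Lambda(\cdot)=\Lambda\setminus\{j\}$, so minimality gives $j\notin\Lambda$.

Thus $\Lambda\cap N_k=\emptyset$. This is impossible, since $\Lambda$ is a nonempty subset of $N_k$. ∎

### 4.4 Proofs of the Theorems

*Proof of Theorem 4.1.* Suppose that $g$ satisfies SP and RI and dominates $f$. Name the leagues so that only $A$ may have seniors and $A$ picks from $B$. Write $X_A,X_B,X_C$ for the choice sets, and $d_L$ for the last open division of league $L$ when it exists.

**Two leagues.** By Lemma 4.1, both leagues trade at every profile in $Z$. So $d_A$ exists and $B$ is involved in $Z(d_A)$. This contradicts Proposition 4.1(b).

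**Three leagues.** We first show that $B$ has no open division. Suppose that $d_B$ exists.

By Proposition 4.1(b), $C$ is not involved in $Z(d_B)$, so by Lemma 4.1 both $A$ and $B$ are. By Proposition 4.1(a), $d_A$ exists and trades in $Z(d_B)$. Its target lies in the choice set of another involved league, so $\tau(d_A)\in X_B$.

In $Z(d_A)$, however, $B$ is not involved, so $A$ and $C$ are. The same reasoning gives $\tau(d_A)\in X_C$. This contradicts Lemma 4.2.

Hence at every profile in $Z_0$, the leagues that trade are exactly $A$ and $C$. Traders of $A$ have targets in $X_C$, and traders of $C$ have targets in $X_A$.

Choose $c\in C$ that trades somewhere in $Z_0$, and let $Z^c$ be the set of profiles in $Z_0$ at which $c$ is a star. Being a star depends here only on the lists of $B$. Let $Q_A$ and $Q_C$ be the sets of divisions of $A$ and $C$ that trade somewhere in $Z^c$. By Lemma 4.3(a), $c\in Q_C$, and so $Q_A\neq\emptyset$.

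Apply Lemma 4.3(b) to $c$, at a profile in $Z^c$ where it trades. All $c$-variants lie in $Z^c$, so we may take $W=\tau(Q_A)$. Since $C$ has no seniors, it has at least $m-|Q_A|$ closed divisions. Therefore
$$|Q_C|\le|Q_A|.$$

Now let $a$ be the first member of $Q_A$, and take a profile in $Z^c$ at which it trades. Its $a$-variants leave the lists of $B$ unchanged, so they lie in $Z^c$. At each of them, $c$ is a star and ranks worker $a$ first. So $f$ gives $c$ its first choice, and $c$ does not trade. We may therefore apply Lemma 4.3(c) to $a$ with $W=\tau(Q_C\setminus\{c\})$, which yields
$$|Q_A|\le|Q_C|-1.$$
The two inequalities contradict each other. ∎

*Proof of Theorem 4.2.* Both mechanisms satisfy EAP, so it suffices to check how they reward stars.

In the trial round of T-SD, the first division to pick from a star's league takes the star's worker. The star therefore makes the first real pick in its league. So T-SD rewards stars without seniors.

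For C-SD, let $a_1$ be the highest-priority division, and make it the only senior. Since the two or three leagues form a ring, the chain starting at $a_1$ visits every other league once before returning to the league of $a_1$. A star in another league is called on that first visit and picks first in its league. A star other than $a_1$ in the league of $a_1$ is called on the return, and picks second in its league. So C-SD rewards stars with one senior. ∎

## 5 When Improvement Is Possible

We now show that the hypotheses of Theorem 4.1 cannot simply be removed. Every dominating mechanism constructed below is deterministic and satisfies CE.

One observation shortens the verification of RI. Suppose that $f$ satisfies RI and $g$ weakly dominates it. If $g_i(\succ)=f_i(\succ)$ and $\succ'$ is an improvement for $i$, then
$$g_i(\succ')\succeq_i f_i(\succ')\succeq_i f_i(\succ)=g_i(\succ).$$
So RI needs to be checked only for divisions that strictly gain at the original profile.

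### 5.1 The Leftover Swap

Fix divisions $p\in N_k$ and $q\in N_l$ with $k\neq l$. Let $E$ be a set of profiles on which $f$ assigns both groups by serial dictatorship, in orders that may depend on the profile.

At a profile in $E$, rerun the two serial dictatorships without $p$ and $q$. One worker $y\in X_k$ and one worker $z\in X_l$ are left over. If $z\succ_p f_p(\succ)$ and $y\succ_q f_q(\succ)$, give $z$ to $p$, give $y$ to $q$, and adopt the rerun picks for the rest of the two groups. In all other respects and cases, follow $f$.

We call this mechanism the *leftover swap*. Its *participants* are $p$, $q$, and the divisions that pick after them in their groups.

**Lemma 5.1.** *Let $f$ be strategy-proof. Suppose that the participants are the same throughout $E$, and that a participant's list affects neither membership in $E$ nor the two picking orders on $E$. Then the leftover swap is strategy-proof and weakly dominates $f$.*

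*Proof.* Consider a division $j$ that picks after $p$. If $H$ is its available set under $f$, then its available set in the rerun is $H\cup\{e\}$ for one additional worker $e$. This holds for the division immediately after $p$. It persists, because each division either makes the same pick in both runs, or takes the additional worker and releases its old pick. The same applies after $q$. Weak dominance follows.

Nonparticipants always receive their assignment under $f$, and participants do so outside $E$. It remains to check participants on $E$.

Neither $z$ nor the consent of $q$ depends on the list of $p$. So $p$ receives its favorite from a set it cannot influence: its available set under $f$, together with $z$ if $q$ consents.

For a later division $j$, neither $H$, nor $e$, nor the consent of $p$ depends on its list. If its favorite in $H\cup\{e\}$ lies in $H$, it receives that worker whether or not the swap occurs. Otherwise it picks $e$ in the rerun, and given this pick, the consent of $q$ does not depend on its list. So $j$ also receives its favorite from a set it cannot influence. The other group is symmetric. ∎

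### 5.2 Fixed Priorities and Seniors in Both Leagues

Let $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$ be two leagues, each indexed in priority order. Besides fixed-priority serial dictatorship, consider the following *second-pick rule*. League $A$ picks in priority order. In league $B$, division $b_1$ picks first, the owner of $a_1$'s favorite worker in $B\setminus\{b_1\}$ picks second, and the rest follow in priority order.

The second-pick rule satisfies EAP. It satisfies SP because no division influences the order in its own league. It satisfies RI because an improvement either leaves the improved division's available set unchanged or moves it to second place in $B$. It rewards stars, with all of $A$ and the single division $b_1$ as seniors.

**Proposition 5.1.** *Let $m\ge2$. Fixed-priority serial dictatorship and the second-pick rule are each dominated by a mechanism that satisfies CE, SP and RI. At some profile, that mechanism makes $m=n/2$ divisions strictly better off.*

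*Proof.* Take $p=a_m$ and $q=b_2$. Let $E$ be the event that:

- $a_1,\dots,a_{m-1}$ rank $b_1$ last among the workers of $B$;
- $b_1$ ranks $a_m$ first among the workers of $A$;
- $B$ picks in the order $b_1,\dots,b_m$.

The participants are $a_m,b_2,\dots,b_m$, and Lemma 5.1 applies. On $E$, division $b_1$ takes worker $a_m$, and the leftovers are $y=b_1$ and $z\in A\setminus\{a_m\}$. So CE holds.

For RI, suppose that the swap occurs and a participant's worker improves. The first two conditions of $E$ persist. The picks of $b_2,\dots,b_m$ and the two consents compare only workers in $(A\setminus\{a_m\})\cup\{b_1\}$, and this set contains no participant's worker. So if the order in $B$ is unchanged, the improved division's assignment is unchanged.

The order can change only under the second-pick rule, when an improved $b_j$ with $j\ge3$ moves to second place. It then receives its favorite in $A\setminus\{a_m\}$, which is at least as good as before.

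Finally, take a profile in $E$ at which $b_2,\dots,b_m$ rank the workers of $A$ identically, $b_2$ ranks $b_1$ first, and $a_m$ ranks $b_1$ last. The swap occurs, and each of $b_3,\dots,b_m$ moves up one place in the common ranking. All $m$ participants strictly gain. ∎

If $b_1$ loses its seniority, so that the owner of $a_1$'s favorite worker picks first in $B$, Theorem 4.1 applies. A single senior thus separates an unimprovable mechanism from an improvable one.

### 5.3 Four or More Leagues

**Proposition 5.2.** *For every league partition with at least four leagues, there is a mechanism that satisfies SP, RI and EAP and rewards stars without seniors, but is dominated by a mechanism satisfying CE, SP and RI.*

*Proof.* Let the highest-priority division of each league nominate its favorite worker in its choice set. In each league, the owner of the nominated worker picks first, and the rest follow in priority order.

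This mechanism satisfies EAP and rewards stars. It satisfies SP because no division influences the order in its own league. It satisfies RI because an improvement either leaves the improved division's assignment unchanged or gives it the first pick.

With at least four leagues, there are two, $N_k$ and $N_l$, neither of which picks from the other. Let $p$ and $q$ be their highest-priority divisions, and let $E$ be the event that both pick first. The participants are the members of $N_k\cup N_l$. The two orders depend only on lists in other leagues, so Lemma 5.1 applies. Since $X_k\cup X_l$ is disjoint from $N_k\cup N_l$, CE holds. The swap occurs at some profile, for instance at any profile in $E$ where $p$ ranks $X_l$ above $X_k$ and $q$ does the reverse.

Suppose that the swap occurs and a participant's worker improves. No comparison within $X_k\cup X_l$ changes. So either $E$ persists and the participant's assignment is unchanged, or a participant other than $p$ and $q$ obtains the first pick. In the latter case it receives its favorite worker in its choice set, and does not lose. ∎

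Together with Theorem 4.1, this gives an exact boundary.

**Corollary 5.1.** *For a league partition, every EAP mechanism that rewards stars without seniors is unimprovable if and only if there are at most three leagues.*

### 5.4 The Incentive Conditions and Other Partitions

The next two results are proved in the appendices.

**Proposition 5.3.** *Consider two leagues of size $m\ge3$ and any priority order. Each of C-SD and T-SD is dominated by a mechanism satisfying CE and SP, and also by a mechanism satisfying CE and RI.*

**Proposition 5.4.** *For every even $n\ge6$, there are an assignment partition with three groups, not a league partition, and a priority order for which C-SD and T-SD are each dominated by a mechanism satisfying CE, SP and RI.*

## 6 Application to the NPB Active Player Draft

Kitahara and Uno propose running the Active Player Draft of Nippon Professional Baseball as C-SD between its two leagues of six clubs. A natural objection is that this forbids same-league moves that every affected club would welcome.

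In their model, Theorem 4.2 shows that no supplementary rule can restore such moves at no cost. Any amendment that changes an outcome must leave some club worse off at some profile, reward some misreport, or penalize some club for listing a more attractive player.

The conclusion also covers vote-based drafts. Suppose that each club votes for its favorite player in the other league, that a club with the most votes picks first in each league, and that the others follow in any order. This rule satisfies EAP and rewards stars, so Theorem 4.1 applies. A draft ordered only by the standings, in contrast, is improvable by Proposition 5.1.

## 7 Conclusion

With two leagues, or three in a ring, C-SD and T-SD cannot be Pareto improved within the class of mechanisms that are strategy-proof and respect improvement. The reason is the first pick that they award to stars, and every EAP mechanism with that feature shares the conclusion. Fixed priorities satisfy the same three axioms, but with two leagues of at least two divisions they leave gains that can be recovered.

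Two questions remain. One is to characterize all assignment partitions and priority orders for which C-SD and T-SD are unimprovable. The other is to treat random benchmarks, such as these mechanisms with a randomly drawn priority order.

## Appendix A. Proof of Proposition 5.3

Index both leagues in priority order, with $a_1$ the highest-priority division overall.

**C-SD without RI.** Each chain alternates between the leagues and ends when the worker of its first mover is picked. It therefore has even length. After $n-3$ picks, a chain is unfinished. Let $h$ be its first mover and $p$ the current mover, which lies in the other league.

The remaining divisions are $p$, a division $r$ in the league of $p$, and a division $q$ in the league of $h$. The remaining workers are $h$, $q$ and $r$. C-SD gives worker $r$ to division $q$, lets $p$ choose from $\{h,q\}$, and gives the other of these to division $r$.

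Amend the outcome to $\mu_p=r$, $\mu_q=h$, $\mu_r=q$ whenever
$$r\succ_p h,\qquad r\succ_p q,\qquad h\succ_q r,\qquad q\succ_r h.$$
The amended mechanism satisfies CE and dominates C-SD.

The first $n-3$ movers receive their C-SD assignments, and the last three cannot influence which roles they hold. Division $p$ obtains its favorite from $\{h,q\}$, enlarged by $r$ if the conditions on the other two hold. Division $q$ obtains its favorite from $\{r\}$, enlarged by $h$ if the conditions on the other two hold. Division $r$ obtains $q$ whatever it reports if $h\succ_p q$. Otherwise it obtains its favorite from $\{h\}$, enlarged by $q$ if the conditions on the other two hold. So SP holds.

**T-SD without RI.** Use the leftover swap with $p=a_m$ and $q=b_m$. Let $E$ be the event that both pick last in their leagues in the real round, and that neither receives the other's worker. These two divisions pick last in the trial round, so their lists affect neither the real orders nor $E$. Lemma 5.1 applies, and CE holds.

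To see that the swap can occur, let the rankings of $B$ begin with $b_2,b_m$ for $a_1$, with $b_2,b_1$ for $a_2$, and with $b_k$ for $a_k$ when $3\le k<m$. Define the rankings of $A$ symmetrically. The real order in $A$ is then $a_2,a_1,a_3,\dots,a_m$, and likewise in $B$. Division $a_m$ receives $b_1$, and $b_m$ receives $a_1$. They swap if $a_m$ prefers $a_1$ and $b_m$ prefers $b_1$.

**C-SD without SP.** Consider the event that:

- $a_1$'s favorite in $B$ is $b_1$;
- $b_1$'s favorite in $A$ is $a_2$, and $b_1$ prefers $b_3$ to $a_2$;
- $a_2$'s favorite in $B\setminus\{b_1\}$ is $b_2$;
- $b_2$'s favorite in $A\setminus\{a_2\}$ is $a_3$;
- the list of $a_3$, with $b_1$ deleted, begins $b_2,a_2,b_3$.

In this event, C-SD gives $a_2$ to $b_1$ and $b_3$ to $a_3$. Let these two divisions swap, and follow C-SD otherwise. Both gain, and CE holds.

An improvement for $b_1$ preserves the event. An improvement for $a_3$ preserves it unless $a_3$ becomes $b_1$'s favorite in $A$. In that case $a_3$ moves third and receives $b_2$, which it prefers to $a_2$. So RI holds.

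**T-SD without SP.** Consider the event that:

- the favorites of $a_1,a_2,b_1,b_2$ in their choice sets are $b_2,b_3,a_2,a_3$, respectively;
- the list of $a_3$ begins $b_3,a_1,b_1$;
- the list of $b_3$ begins $a_3,b_1,a_1$.

The real orders begin $a_2,a_3$ and $b_2,b_3$. So T-SD gives $b_1$ to $a_3$ and $a_1$ to $b_3$. Let these two divisions swap, and follow T-SD otherwise. Both gain, and CE holds.

An improvement for $a_3$ preserves the event unless $a_3$ becomes $b_1$'s favorite in $A$. In that case $a_3$ picks first in its league and receives its first choice. The case of $b_3$ is symmetric. So RI holds. ∎

## Appendix B. Proof of Proposition 5.4

Write $n=2m+2$ with $m\ge2$. Take the groups $A=\{a_1,\dots,a_m\}$, $B=\{b_1,\dots,b_m\}$ and $\{u,v\}$, with respective choice sets
$$(B\setminus\{b_m\})\cup\{u\},\qquad (A\setminus\{a_m\})\cup\{v\},\qquad\{a_m,b_m\}.$$
Let the priority order end with $a_m,b_m,u,v$. Consider the event that $a_1,\dots,a_{m-1}$ rank $u$ last in their choice set, and that $b_1,\dots,b_{m-1}$ rank $v$ last in theirs.

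Under C-SD, these $2m-2$ divisions then move first and take one another's workers. Under T-SD, workers $a_m$ and $b_m$ are the last two taken in the trial round, so their owners pick last. In both cases $a_m$ receives $u$ and $b_m$ receives $v$.

In this event, let $a_m$ and $b_m$ swap if both prefer to, and follow the original mechanism otherwise. The result satisfies CE and dominates the original. The event does not depend on the lists of $a_m$ and $b_m$, and all other divisions keep their original assignments, so SP holds. An improvement for $a_m$ or $b_m$ changes neither the event nor any comparison of $u$ with $v$, so RI holds. ∎
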